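\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NE}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\title{Solving unit-sphere games with any number of players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang and Zhang reduced the existence and computation of Nash equilibria in two-player unit-sphere games to an eigenvalue problem. We extend their reduction to any number of players, with arbitrary real payoffs. Suppose the players have $n_1\ge\dots\ge n_m$ actions, and let $S=n_2+\dots+n_m$ and $D=S!/(n_2!\cdots n_m!)$. Every connected component of the equilibrium set contains a profile obtained, as a limit, from a joint eigenvalue of commuting one-parameter matrices of order polynomial in $S$ and $D$. For rational payoffs, this gives a deterministic algorithm, polynomial in $D$ and the input length, that decides existence and finds an equilibrium in every component. The number $D$ also governs lower bounds in every format with at least three players and at least two actions each. Some zero-sum game of that format has at least $\lfloor D^{c}\rfloor$ components, for an absolute $c>0$. Under the nonuniform exponential time hypothesis, assumed at all large input lengths, existence is decidable in polynomial time on a class of such formats if and only if $D$ is polynomially bounded in $n_1\cdots n_m$ on the class.
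\end{abstract}

\section{Introduction}

We begin with two games in which every player chooses a unit vector.

\begin{example}
{\em Hide and seek with a referee.} A seeker chooses a direction $x\in\R^n$, a hider chooses a direction $y\in\R^n$, and an indifferent referee chooses a point $z$ of the unit circle. The hider pays the seeker $x^T(z_1I+z_2M)y$, where $M$ is a fixed matrix. Either of them can reverse the payment by turning around, so at an equilibrium $z_1I+z_2M$ must be singular. The game has an equilibrium exactly when $M$ has a real eigenvalue.
\end{example}

\begin{example}
\label{ex:roots}
{\em Covering checkpoints.} Each of the players $2,\dots,m$ chooses a polynomial $p_k$ of degree at most one, with unit coefficient vector. Player 1, an inspector, chooses a unit vector $x\in\R^m$ and collects $\sum_{i<m}x_i\prod_kp_k(i)$ from player 2. The others are indifferent. At an equilibrium, each checkpoint $i=1,\dots,m-1$ must be a zero of some $p_k$. Every matching of players to checkpoints occurs, with the inspector on her last coordinate. So the equilibrium set has at least $(m-1)!$ components, although each payoff tensor has only $m2^{m-1}$ entries.
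\end{example}

Both are {\em unit-sphere games} in the sense of Tang and Zhang~\cite{TZ}. Their Theorem~3.1 says that a two-player game with square payoff matrices $A,B$ has an equilibrium if and only if $AB$ has a nonnegative eigenvalue, and it obtains the equilibria from eigenvectors. For more players, their existence theorem and algorithms require positive payoffs. The first example suggests that eigenvalues still decide existence when the payoffs have both signs. The second shows that the eigenvalue problem may have to be much larger than the game.

We give the reduction for all games and determine its size up to a polynomial. Let the players have $n_1\ge\dots\ge n_m$ actions, and put
\[
S=n_2+\dots+n_m,\qquad D=\frac{S!}{n_2!\cdots n_m!}.
\]
The largest player does not appear in $D$, and $D=1$ for two players. For arbitrary real payoffs, an eigenvalue problem of size polynomial in $S$ and $D$ yields a finite list of candidates that meets every component of the equilibrium set (Theorem~\ref{thm:eig}). For rational payoffs, an equilibrium in every component can be computed deterministically in time polynomial in $D$ and the input length (Theorem~\ref{thm:alg}).

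Conversely, fix any format with $m\ge3$ and $n_m\ge2$. Some zero-sum game of this format has at least $\lfloor D^{1/5000}\rfloor$ components (Theorem~\ref{thm:many}). Moreover, 3-SAT on formulas of size up to $(\ln D)/3000$ has a randomized reduction to equilibrium existence in this format (Theorem~\ref{thm:hard}). Under a nonuniform exponential time hypothesis, this identifies the classes of such formats on which existence is decidable in polynomial time (Corollary~\ref{cor}). The exponents in our upper and lower bounds are different absolute constants, which we have not optimized.

\section{Multiplayer unit-sphere games}

\begin{definition}
Let $m\ge2$. A {\em unit-sphere game (USG)} of {\em format} $(n_1,\dots,n_m)$ consists of real $n_1\times\dots\times n_m$ tensors $A^1,\dots,A^m$, viewed as multilinear forms.
\begin{itemize}
\item Player $k$ chooses $x_k\in\R^{n_k}$ with $\|x_k\|_2=1$.
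\item Her utility is $A^k(x_1,\dots,x_m)=x_k^Tg_k$. The {\em gradient} $g_k\in\R^{n_k}$ is multilinear in the other players' strategies.
\end{itemize}
The game is {\em zero-sum} if $\sum_kA^k=0$.
\end{definition}

As in~\cite{TZ}, players do not randomize. We write $\NE$ for the set of Nash equilibria (NE). We always order the players so that $n_1\ge\dots\ge n_m$, and put $d=n_3+\dots+n_m$ and $P=n_1\cdots n_m$. A rational game is given by listing all $mP$ entries in binary, and $L$ denotes the length of the list. Clearing denominators, we may take the entries to be integers.

The multiplayer results of~\cite{TZ}, and the later Perron--Frobenius theorem of Gautier and Tudisco~\cite{GT}, concern maps that preserve a cone. With signed payoffs there need be no such cone, and $\NE$ may be empty. When all players share one generic tensor, the equilibria are among its singular vector tuples, which Friedland and Ottaviani counted~\cite{FO}.

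General algorithms of real algebraic geometry~\cite{BPR} apply to $\NE$, but their bounds are exponential in the number of actions even for two players. The closest algorithmic work is that of Grigoriev and Pasechnik~\cite{GP}. They sample the zeros of a degree-$\delta$ polynomial in $k$ quadratic functions of $n$ variables with $(\delta n)^{O(k)}$ operations, which already gives polynomial time when $d$ is bounded. Our bound holds for all formats. For instance, it is $L^{O(1)}(en/k)^{O(k)}$ for $(n,n,k)$. Multihomogeneous solvers~\cite{SS,BFT,JN} also have format-dependent bounds, but they concern nonsingular solutions, zero-dimensional systems or generic systems. We need to treat arbitrary, possibly singular, real solution sets.

On the side of hardness, Hillar and Lim~\cite{HL} proved that bilinear feasibility is NP-hard. Narayanan~\cite{Nar} proved that vanishing of four-dimensional hyperdeterminants is NP-hard under randomized reductions, and a preprint of Majumdar~\cite{Maj} treats $\exists\R$-completeness of real tensor degeneracy. These problems are close to existence in zero-sum USGs. What we add is a quantitative bound in every format with $m\ge3$ and $n_m\ge2$.

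\section{Nash equilibria in multiplayer USGs}

This section describes the equilibria by two polynomial systems whose numbers of variables and constraints are bounded independently of $n_1$.

\subsection{Structure of NE}

The first lemma is the observation on which~\cite{TZ} rests.

\begin{lemma}
\label{lem:ne}
A profile is an NE if and only if $g_k=\lambda_kx_k$ with $\lambda_k\ge0$ for all $k$. In a zero-sum game, it is an NE if and only if all $g_k$ vanish.
\end{lemma}
\begin{proof}
The first claim is the equality case of the Cauchy--Schwarz inequality. At an NE the utilities are the $\lambda_k$, and nonnegative numbers with sum zero all vanish.
\end{proof}

Let $K_1$ be the set of NEs in which $x_1$ is supported on the first $\min(n_1,S+1)$ coordinates. Let $K_2$ be the set of tuples $y=(x_2,\dots,x_m)$ of unit vectors that satisfy $g_k=\lambda_kx_k$, with $\lambda_k\ge0$, for all $k\ge2$ when $x_1$ is replaced by the unnormalized vector $g_1(y)$. If $g_1(y)\ne0$, the {\em lift} of $y$ is the profile $(g_1(y)/\|g_1(y)\|_2,y)$.

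\begin{lemma}
\label{lem:first}
Choose at least one point in every connected component of $K_1$ and of $K_2$. The chosen points of $K_1$, together with the lifts of the chosen points of $K_2$ that have $g_1\ne0$, are NEs and meet every component of $\NE$. If $n_1>S$, then $K_2$ is the projection of $\NE$ to the players $2,\dots,m$.
\end{lemma}
\begin{proof}
Lifts of points of $K_2$ are NEs by Lemma~\ref{lem:ne}. If $n_1\le S$, then $K_1=\NE$ and we are done. Let $n_1>S$. For fixed $y$, the conditions $g_2=\dots=g_m=0$ are $S$ homogeneous linear equations in $x_1$. They have a unit solution $x'$ supported on the first $S+1$ coordinates. If $g_1(y)=0$, then $(x',y)$ is an NE. Thus every point of $K_2$ extends to an NE. Conversely, every NE projects into $K_2$, since $g_1(y)=\lambda_1x_1$.

Let $C$ be a component of $\NE$. Suppose it contains $(x_1,y)$ with $g_1(y)=0$. Choose the sign of $x'$ so that $x_1^Tx'\ge0$. Moving player 1 along the short arc from $x_1$ to $x'$ multiplies each other gradient by a nonnegative number, so the profile stays in $\NE$. Hence $C$ meets $K_1$ and contains a component of $K_1$.

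Otherwise each point of $C$ is the only NE with its projection. The projections of $C$ and $\NE\setminus C$ are then disjoint. They are compact, since the compact semialgebraic set $\NE$ has finitely many components. So the projection of $C$ is a component of $K_2$, and its points lift into $C$.
\end{proof}

For two players with utilities $x^TAy$ and $y^TBx$, the set $K_2$ consists of the unit eigenvectors of $BA$ with nonnegative eigenvalues. This is the criterion of~\cite[Theorem 3.1]{TZ}. When $n_1>n_2$, it must be read with the smaller product $BA$. Indeed, if $A$ has full column rank and $B=-A^T$, then $AB$ has the eigenvalue $0$, but there is no NE.

\subsection{NEs as solutions of block systems}

\begin{definition}
A {\em block system} has blocks of variables $v_a\in\R^{d_a}$ for $0\le a\le r$, where $r,d_a\ge1$. It is given by a positive integer $\rho$ and real polynomials $q_1,\dots,q_s$ of degree at most $2$ in $v_0$ and at most $4$ in each other block. Its solution set is
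\[
K=\{v:\ q_j(v)\le0\text{ for all }j,\quad \|v_a\|_2\le\rho\text{ for all }a\}.
\]
Put $t=s+d_1+\dots+d_r$, $T=t+d_0$ and $\psi(k)=(eT/k)^k$. The {\em size} of the system is $\Delta=\psi(t)\prod_{a=1}^r\psi(d_a)$.
\end{definition}

The function $\psi$ increases on $[1,T]$, and $\Delta\ge\max(e^t,T)$. Note that there is no factor $\psi(d_0)$, so the block $v_0$ can be large at little cost.

\begin{lemma}
\label{lem:D}
$2^d\le D\le\prod_{k\ge3}(eS/n_k)^{n_k}\le D^4$.
\end{lemma}
\begin{proof}
We have $D=\prod_{k\ge3}\binom{n_2+\dots+n_k}{n_k}$, and the factor with index $k$ lies between $2^{n_k}$ and $(eS/n_k)^{n_k}$. The product of the $d$ largest factors of $S!$ is at least $(S!)^{d/S}\ge(S/e)^d$. Hence $D\ge\prod_{k\ge3}(S/(en_k))^{n_k}$. Finally, $e^{2d}\le8^d\le D^3$.
\end{proof}

\begin{lemma}
\label{lem:block}
With the multipliers $\lambda_k$ adjoined as coordinates, $K_1$ and $K_2$ are solution sets of block systems of size $(2SD)^{O(1)}$.
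\end{lemma}
\begin{proof}
For $K_1$, let $v_0$ consist of $x_2$ and the permitted coordinates of $x_1$. The other blocks are $x_3,\dots,x_m$ and the vector of multipliers. The equations of the first two players become the single inequality
\[
\|g_1-\lambda_1x_1\|_2^2+\|g_2-\lambda_2x_2\|_2^2\le0,
\]
which is quadratic in $v_0$. Write each of the $d$ scalar equations of the other players, and each equation $\|x_k\|_2^2=1$, as two inequalities. Add $-\lambda_k\le0$ for each $k$.

For $K_2$, take $v_0=x_2$, omit the conditions on player 1, and substitute $g_1(y)$ for $x_1$. Then $g_2$ is linear in $v_0$, the other gradients are quadratic in $v_0$, and all have degree at most $2$ in each other block. So the degree bounds hold, also for $\|g_2-\lambda_2x_2\|_2^2$. In both cases any integer $\rho\ge m(1+\Lambda)^2$ will do, where $\Lambda$ is the sum of the absolute values of all payoff entries.

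Since $m\le d+2$, we have $d+1\le t=O(d+1)$ and $T=O(S)$. Lemma~\ref{lem:D} gives $\prod_{k\ge3}\psi(n_k)\le D^{O(1)}$. The factor of the multiplier block is at most $\psi(t)$, and
\[
\psi(t)\le\psi(d+1)^{O(1)}\le\Big(eT\prod_{k\ge3}\psi(n_k)\Big)^{O(1)}.\qedhere
\]
\end{proof}

The multipliers are continuous functions of the strategies, so adjoining them does not change the components.

\section{Solving USGs via commuting matrices}

We now turn a block system into an eigenvalue problem of size $\Delta^{O(1)}$. The outline is that of the critical point method~\cite{BPR,GP,JPS}: perturb the constraints, find critical points, and take limits. The perturbation has to work for every input and must keep the degree in $v_0$ equal to two.

\subsection{Perturbation scheme}

Add a homogenizing coordinate $v_{a,0}$ to each block, and let $X=\prod_{a=0}^r\PP^{d_a}$. Put $\gamma_0=2$, $\gamma_a=4$ for $a\ge1$, and $G=\prod_a|v_a|^{\gamma_a}$, where $|v_a|^2=\sum_{i=0}^{d_a}v_{a,i}^2$. Homogenize each $q_j$ to multidegree $\gamma$, and add the $r+1$ forms
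\[
\big(|v_a|^2-(1+\rho^2)v_{a,0}^2\big)\,G/|v_a|^2 .
\]
List all these forms as $\bar q_3,\dots,\bar q_{s'}$, where $s'=s+r+3\le t+3$. Their signs are well defined on $X(\R)$, and the set where all are nonpositive is $K$, inside the chart $v_{a,0}=1$. Put $\bar q_1=\bar q_2=0$. For $1\le j\le s'$, define
\begin{equation}
\label{eq:f}
f_j=\bar q_j-\eps G+\sum_{i_0,\dots,i_r}\eps^{\,2+\omega(j,i_0,\dots,i_r)}\prod_{a=0}^rv_{a,i_a}^{\gamma_a},
\qquad \omega(u)=\sum_{a<b}u_au_b,
\end{equation}
where $0\le i_a\le d_a$. The degree in $\eps$ is $O(T^2)$. The weights $\omega$ induce the staircase triangulation of a product of simplices, and the use of triangulations to avoid singularities comes from the theory of discriminants~\cite{GKZ}.

Let $\F$ be the algebraic closure of $\R(\eps)$. Gradients of the $f_j$ are taken in all homogeneous coordinates.

\begin{lemma}
\label{lem:trans}
At any point of $X(\F)$, the gradients of those $f_j$ that vanish there are linearly independent.
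\end{lemma}
\begin{proof}
Suppose not. Then there are $v\in X(\F)$ and $\nu\ne0$ with $\nu_jf_j(v)=0$ for all $j$ and $\sum_j\nu_j\nabla f_j(v)=0$. Regard $F=\sum_j\nu_jf_j$ as a polynomial in $(\nu,v)$. At our point, $\xi\,\partial F/\partial\xi=0$ for every variable $\xi$.

Embed $\F$ in the field of complex Puiseux series in $1/\eps$, and let $\deg$ denote the leading exponent of $\eps$. Call the terms of $F$ that come from the last sum in~\eqref{eq:f} {\em main}. The main term with index $u=(j,i_0,\dots,i_r)$ has degree
\[
2+\omega(u)+\deg\nu_j+\sum_a\gamma_a\deg v_{a,i_a}.
\]
Any other term containing $\nu_j$ has degree at most $1+\deg\nu_j+\sum_a\gamma_a\max_i\deg v_{a,i}$. So only main terms attain the largest degree.

For indices $u,u'$, with coordinatewise maximum $u\vee u'$ and minimum $u\wedge u'$,
\[
\omega(u\vee u')+\omega(u\wedge u')-\omega(u)-\omega(u')
=\sum_{a:\,u_a>u'_a}\ \sum_{b:\,u_b<u'_b}(u_a-u'_a)(u'_b-u_b).
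\]
This is positive when $u,u'$ are incomparable. The rest of the degree is a sum of functions of single coordinates. Hence the indices of largest degree form a chain. The top element of the chain has a coordinate in which it differs from all the other elements. The corresponding variable $\xi$ occurs in exactly one term of largest degree. That term cannot cancel in $\xi\,\partial F/\partial\xi$, a contradiction.
\end{proof}

For $J\subseteq\{3,\dots,s'\}$, let $Z_J$ be the set of $\F$-points $(v,\nu)$ of $X\times\PP^{|J|+1}$ such that
\begin{equation}
\label{eq:Z}
f_j(v)=0\quad(j\in J),\qquad \sum_{j\in J\cup\{1,2\}}\nu_j\nabla f_j(v)=0.
\end{equation}

\begin{lemma}
\label{lem:finite}
The set $Z_J$ is finite. At each of its points, $(\nu_1,\nu_2)$ and $(f_2,-f_1)$ are nonzero and proportional.
\end{lemma}
\begin{proof}
Both pairs are nonzero by Lemma~\ref{lem:trans}, and Euler's identity gives $\nu_1f_1+\nu_2f_2=0$. Since the $\nabla f_j$ with $j\in J$ are independent, $v$ determines $\nu$ up to scale.

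Let $Y$ be an irreducible component of the projection of $Z_J$ to $X$, which is closed. On $Y$, the vector $f_2\nabla f_1-f_1\nabla f_2$ is a combination of gradients of forms that vanish on $Y$. So the morphism $[f_1:f_2]\colon Y\to\PP^1$ has zero differential. It is therefore constant, as the characteristic is zero. Thus one of $f_1,f_2$ vanishes nowhere on $Y$. That form defines a hyperplane section in the Segre--Veronese embedding of multidegree $\gamma$, and a hyperplane meets every projective variety of positive dimension. So $Y$ is a point.
\end{proof}

The germs at $0^+$ of real semialgebraic functions of $\eps$ form a real closure of $\R(\eps)$; see~\cite{BPR}. We identify this field with a subfield of $\F$, and call its elements {\em real germs}.

\begin{lemma}
\label{lem:limit}
For every component $C$ of $K$, some $Z_J$ contains a point $(v,\nu)$ whose coordinates are real germs, with $\nu_1\ne0$, all $v_{a,0}=1$, and $\lim_{\eps\downarrow0}v(\eps)\in C$.
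\end{lemma}
\begin{proof}
Take a compact semialgebraic neighborhood $U$ of $C$ in the affine chart, with $U\cap K=C$. For small $\eps>0$, we have $\bar q_j-\eps G\le f_j<\bar q_j$ on $X(\R)$. So $f_2<0$, and the set $K_\eps=\{f_3\le0,\dots,f_{s'}\le0\}$ contains $K$. Also $\bar q_j/G\le\eps$ on $K_\eps$, so by compactness $K_\eps$ misses the boundary of $U$ for small $\eps$.

A minimizer of $f_1/f_2$ on $K_\eps\cap U$ is therefore a local minimizer on $K_\eps$. By the Fritz John condition, the gradients of $f_1/f_2$ and of the active constraints are linearly dependent there. This gives a real solution of~\eqref{eq:Z}, with $J$ the set of active constraints.

By semialgebraic choice, on some interval $(0,\eps_0)$ we may take $J$ constant and the solution semialgebraic in $\eps$. The bounded germ $v$ has a limit, which lies in $U\cap K=C$. Finally, $\nu_1\ne0$ by Lemma~\ref{lem:finite}, because $f_2<0$.
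\end{proof}

\subsection{Existence of NE via joint eigenvalues}

The passage from~\eqref{eq:Z} to matrices follows Lazard~\cite{Laz}. It uses a known degree bound, which we prove in the form needed here.

\begin{lemma}
\label{lem:mac}
(Multihomogeneous Macaulay bound, cf.~\cite{BFT}): Let $F_1,\dots,F_p$ be multihomogeneous forms with no common zero on $\prod_a\PP^{k_a}$ over an algebraically closed field. If $\delta_a\ge\sum_i\deg_aF_i-k_a$ for all $a$, then every form of multidegree $\delta$ lies in the ideal $(F_1,\dots,F_p)$.
\end{lemma}
\begin{proof}
The Koszul complex of sheaves of $F_1,\dots,F_p$ is exact, since there is no common zero. After twisting by $\mathcal O(\delta)$, its terms are sums of line bundles $\mathcal O(\delta')$ with $\delta'_a\ge-k_a$ for all $a$. These have no higher cohomology, by the K\"unneth formula. So the complex of global sections is exact, and its last map is onto.
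\end{proof}

A {\em joint eigenvalue} of commuting matrices $M_1,\dots,M_H$ is the tuple of their eigenvalues on a common left eigenvector. Fix $J$, and let $\mu_1,\dots,\mu_H$ be the monomials of degree one in each of $v_0,\dots,v_r,\nu$. Their values at a point are its {\em Segre coordinates}.

\begin{lemma}
\label{lem:mat}
There are commuting matrices $M_1,\dots,M_H$ over $\R(\eps)$, with $H$ and their order at most $\Delta^{O(1)}$, such that the Segre coordinates of every point of $Z_J$, suitably scaled, form a joint eigenvalue. If the block system has integer coefficients, the matrices can be computed in time polynomial in $\Delta$ and its bit length.
\end{lemma}
\begin{proof}
Let $\ell=\sum_ic^i\mu_i$, where the positive integer $c$ is chosen so that $\ell$ has no zero on the finite set $Z_J$. Let $\delta$ be the sum of the multidegrees of $\ell$ and of all scalar equations in~\eqref{eq:Z}, with $d_0$ subtracted from the entry for $v_0$. The $d_0+1$ equations obtained by differentiating in $v_0$ are linear in $v_0$, and there are $O(t)$ other equations. Hence $1\le\delta_0=O(t)$. The other entries of $\delta$ are positive and $O(T)$.

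Write $R_\delta$ for the space of forms of multidegree $\delta$ over $\R(\eps)$. For integers $b\ge1$ and $1\le k\le T$,
\[
\binom{bT+bk}{bk}\le(2eT/k)^{bk}\le\psi(k)^{2b}.
\]
Count monomials block by block, using $k=t$ for $v_0$ and $\nu$, and $k=d_a$ for the other blocks. This gives $Q:=\dim R_\delta\le\Delta^{O(1)}$. Also $H\le Q$.

Let $I$ be the ideal of~\eqref{eq:Z} and $\mathbf 1=(1,\dots,1)$. Lemma~\ref{lem:mac} gives
\begin{equation}
\label{eq:onto}
R_\delta=I_\delta+\ell R_{\delta-\mathbf 1}.
\end{equation}
So there is a linear map $\pi\colon R_\delta\to R_{\delta-\mathbf 1}$ with $F\equiv\ell\,\pi(F)\pmod I$. Define operators on $R_{\delta-\mathbf 1}$ by $\widetilde M_iF=\pi(\mu_iF)$. For $p\in Z_J$,
\[
(\widetilde M_iF)(p)=\frac{\mu_i(p)}{\ell(p)}F(p).
\]
Thus evaluation at $p$ is a nonzero common left eigenvector.

The $\widetilde M_i$ need not commute. We remove their commutators, as in Shemesh's test for common eigenvectors~\cite{She}. Let $\mathcal W$ be the smallest subspace that contains the images of all commutators $[\widetilde M_i,\widetilde M_j]$ and is invariant under all $\widetilde M_i$. The kernel of evaluation at $p$ has both properties, so it contains $\mathcal W$. The operators $M_i$ induced on $R_{\delta-\mathbf 1}/\mathcal W$ commute and have the required joint eigenvalues.

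It remains to bound the time. Distinct points give distinct joint eigenvalues, so $|Z_J|\le Q$. Each point excludes fewer than $H$ values of $c$. We can therefore find a suitable $c\le QH$ by testing~\eqref{eq:onto}, which itself implies that $\ell$ has no zero on $Z_J$. A basis of $\mathcal W$ is found greedily, starting from the columns of the commutators and applying the $\widetilde M_i$ for at most $Q$ rounds. Each basis vector is a product of at most $Q$ of these matrices with such a column, so its degree in $\eps$ and its bit length are polynomially bounded. The other steps are rank computations and linear systems of polynomial size over $\mathbb Q(\eps)$.
\end{proof}

A point is recovered from its Segre coordinates by division. If $\mu=\nu_1\prod_av_{a,0}$, then $v_{a,i}/v_{a,0}$ is the ratio of the monomial $\mu v_{a,i}/v_{a,0}$ to $\mu$. Form the corresponding ratios of the entries of a joint eigenvalue. If they are defined, are real germs, and converge as $\eps\downarrow0$, call the limit a {\em candidate}.

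For a game, do this for both systems of Lemma~\ref{lem:block} and all $J$. Drop the multipliers, pad $x_1$ with zeros in the first system, and take the lift, when it is defined, in the second. Call the resulting tuples {\em candidate profiles}. Not all of them need be equilibria, but each can be tested by Lemma~\ref{lem:ne}.

\begin{theorem}
\label{thm:eig}
For any USG with real payoffs, the construction gives $(2SD)^{O(1)}$ families of commuting matrices over $\R(\eps)$, of order at most $(2SD)^{O(1)}$, whose candidate profiles meet every connected component of $\NE$. In particular, the game has an NE if and only if some candidate profile is an NE, and $\NE$ has at most $(2SD)^{O(1)}$ components. The implied constants are absolute.
\end{theorem}
\begin{proof}
Each system has size $\Delta\le(2SD)^{O(1)}$ by Lemma~\ref{lem:block}, and has at most $2^{t+1}\le2\Delta$ sets $J$. By Lemmas~\ref{lem:limit} and~\ref{lem:mat}, its candidates meet every component of its solution set. Now apply Lemma~\ref{lem:first}. The number of joint eigenvalues of a family is at most its order, which bounds the number of components.
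\end{proof}

\subsection{Computing NE}

To compute the limits we use the following standard result. A real algebraic number is represented by an integer polynomial and an isolating interval.

\begin{lemma}
\label{lem:cad}
(Cylindrical decomposition, see~\cite[Chapter 11]{BPR}): For a fixed number of real variables, one can compute in polynomial time a cylindrical decomposition adapted to a given finite set of densely written integer polynomials, with their signs on its cells. In particular, one can eliminate the quantifiers of a first-order formula in these polynomials in polynomial time.
\end{lemma}

\begin{theorem}
\label{thm:alg}
There is a deterministic algorithm that, given any USG with rational payoffs, runs in time $(LD)^{O(1)}$ and returns a finite list of exact NEs meeting every connected component of $\NE$. Thus it decides whether an NE exists, and it finds all NEs when there are finitely many. The exponent does not depend on the number of players.
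\end{theorem}
\begin{proof}
Since $S\le L$, both block systems and all the families of matrices can be computed within this time. Fix a family, and let $Q$ bound its order. We use the trace formula of the rational univariate representation~\cite{Rou}. For each $c=1,\dots,Q^2H$, put $M=\sum_ic^iM_i$ and
\[
\chi(\tau)=\det(\tau I-M),\qquad \varphi_i(\tau)=\operatorname{tr}\big(M_i\operatorname{adj}(\tau I-M)\big).
\]
Triangularize the $M_i$ simultaneously over $\F$. Let $\sigma^1,\sigma^2,\dots$ be the diagonal tuples, which include all joint eigenvalues, and let $\tau_k=\sum_ic^i\sigma^k_i$. Then
\[
\varphi_i(\tau)=\sum_k\sigma_i^k\prod_{l\ne k}(\tau-\tau_l).
\]
For some $c$ in our range, distinct tuples have distinct values $\tau_k$. For this $c$, if $\tau_k$ is a root of $\chi$ of multiplicity $\kappa$, then
\[
\varphi_i^{(\kappa-1)}(\tau_k)=\sigma_i^k\,\chi^{(\kappa)}(\tau_k),\qquad \chi^{(\kappa)}(\tau_k)\ne0.
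\]
So every candidate is a limit of $\Phi(\eps,\tau(\eps))$. Here $\Phi$ is a known vector of ratios of the $\varphi_i^{(\kappa-1)}$, and $\tau(\eps)$ is a real germ that is a root of $\chi$.

Try every $c$, every $\kappa\le Q$ and every real root branch at $0^+$. By Thom's lemma, a branch is specified by the signs of the $\tau$-derivatives of $\chi$ along it. A cylindrical decomposition of the $(\eps,\tau)$-plane lists these sign patterns. The existence and the value of the limit of a rational function along a branch are expressed by a formula with a fixed number of variables. Apply Lemma~\ref{lem:cad} separately to each coordinate of $\Phi$, and to each constraint composed with $\Phi$. These rational functions have polynomial size. Keep exactly the limits that satisfy all constraints. They lie in the solution set and meet all its components.

For $K_2$, also compute the limits of the coordinates of $g_1$ and of $\|g_1\|_2^2$. If the latter is nonzero, each coordinate of the lift takes one square root and one division of algebraic numbers. Lemma~\ref{lem:first} completes the proof.
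\end{proof}

\section{Zero-sum USGs}

We turn to lower bounds. Throughout this section, $m\ge3$ and $n_m\ge2$. In Example~\ref{ex:roots}, the inspector has enough actions to enforce all the equations herself. In a general format, several players must share this task, and the actions that the construction does not use must not create extra equilibria.

\subsection{Embedding multilinear equations in USGs}

Let $\Gamma=\{k\in[m]:k\equiv1\pmod3\}$ be the set of {\em inspectors}. Call integers $b_1,\dots,b_m$ {\em admissible} if
\[
0\le b_k\le n_k-1,\qquad b_k=0\ \ (k\in\Gamma),\qquad W:=\sum_kb_k<\sum_{k\in\Gamma}(n_k-1).
\]
Let $V_k\subseteq\C^{n_k}$ be spanned by the first $b_k+1$ coordinate vectors, and let $V=\prod_kV_k$. Let $\cE$ be the span of a list of rational multilinear forms on $\prod_{k\notin\Gamma}V_k$. A {\em root} of $\cE$ is a tuple of nonzero vectors $x_k\in V_k$, $k\notin\Gamma$, at which all these forms vanish.

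Let $\cL$ be the linear space of complex zero-sum games whose gradients, restricted to $V$, have the following form.
\begin{itemize}
\item For $k\notin\Gamma$, $g_k$ is zero.
\item For $k\in\Gamma$, the first coordinate of $g_k$ is zero. Each other coordinate equals $E\prod_{j\in\Gamma\setminus\{k\}}x_{j,1}$ for some $E\in\cE$.
\end{itemize}
These are rational linear conditions. An integer basis of $\cL$ can be computed in time polynomial in $P$ and the length of the list.

\begin{lemma}
\label{lem:embed}
Let $b_1,\dots,b_m$ be admissible.
\begin{enumerate}
\item[(i)] In every real game of $\cL$, every real root of $\cE$, scaled to unit vectors, extends to an NE.
\item[(ii)] For all games outside a proper algebraic subset of $\cL$, every tuple of nonzero complex vectors at which all gradients vanish restricts to a root of $\cE$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let each inspector play her first coordinate vector. Then all gradients vanish.

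For (ii), fix a tuple $x$ of nonzero vectors that does not restrict to a root, and let $O=\{k:x_k\notin V_k\}$. In $\prod_k\PP^{n_k-1}$, such tuples with a given $O$ form a constructible set of dimension at most
\[
d_O=\sum_{k\in O}(n_k-1)+\sum_{k\notin O}b_k.
\]
We show that the linear map sending a game in $\cL$ to its gradients at $x$ has rank greater than $d_O$. The pairs (game, $x$) with vanishing gradients then form a set of dimension less than $\dim\cL$, and projecting to $\cL$ proves (ii).

Choose linear forms $\alpha_j$ with $\alpha_j(x_j)=1$, such that $\alpha_j$ vanishes on $V_j$ when $j\in O$. For a multilinear form $\Psi$, the {\em transfer of $\Psi$ from $l$ to $k$} is the game with $A^k=\Psi$, $A^l=-\Psi$ and all other tensors zero. We identify gradients with linear forms, and use three kinds of transfers.
\begin{enumerate}
\item[(a)] Let $o\in O$, $k\ne o$ and $l\notin\{k,o\}$. Transfer $\eta\prod_{j\ne k}\alpha_j$, where $\eta$ is a linear form in the strategy of player $k$ with $\eta(x_k)=0$. The factor $\alpha_o$ makes all gradients vanish on $V$, so the game is in $\cL$. At $x$ we have $g_k=\eta$, and all other gradients are zero. This gives $n_k-1$ independent vectors.
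\item[(b)] Let $o\in O$, and let $k,l$ be distinct players other than $o$. Transfer $\prod_j\alpha_j$. This game is in $\cL$ for the same reason. At $x$ we have $x_k^Tg_k=1$, so its vector is outside the span of those from (a).
\item[(c)] Let $k\in\Gamma$, $O\subseteq\{k\}$ and $l\ne k$. Since $x$ does not restrict to a root, some $E\in\cE$ has $E(x)\ne0$. Transfer $\eta E\prod_{j\in\Gamma\setminus\{k\}}x_{j,1}$, where $\eta$ is a linear form vanishing on $V_k$, and $E$ ignores the coordinates outside the $V_j$. On $V$, $g_k$ has the permitted form and $g_l=0$, so the game is in $\cL$. At $x$, $g_k$ is a fixed nonzero multiple of $\eta$, and so ranges over a space of dimension $n_k-1$. If $O=\emptyset$, the other gradients vanish at $x$.
\end{enumerate}

If $|O|\ge2$, use (a) for every $k$, and (b). The rank is at least $1+\sum_k(n_k-1)>d_O$.

If $O=\{o\}$, then (a) and (b) give $1+\sum_{k\ne o}(n_k-1)$ independent vectors, all with $g_o=0$. When $o\notin\Gamma$, this exceeds $d_O$, because $b_1=0$ and $n_1\ge n_o$. When $o\in\Gamma$, (c) gives $n_o-1$ further independent vectors, and the rank again exceeds $d_O$.

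If $O=\emptyset$, use (c) for every inspector. The rank is at least $\sum_{k\in\Gamma}(n_k-1)>W=d_O$.
\end{proof}

\subsection{Multiplicity of NE}

Our equations are products of linear forms, as in McKelvey and McLennan's normal-form games with many equilibria~\cite{MM}. For $k\notin\Gamma$, read $x_k\in V_k$ as a polynomial $p_k(z)$ of degree at most $b_k$. Let $\cE_0$ be spanned by the forms $\prod_{k\notin\Gamma}p_k(i)$ for $i\in[W]$. An {\em assignment} is a partition of $[W]$ into sets $I_k$, $k\notin\Gamma$, with $|I_k|=b_k$.

\begin{lemma}
\label{lem:assign}
Up to scaling each $p_k$, the roots of $\cE_0$ correspond bijectively to assignments, by $p_k=\prod_{i\in I_k}(z-i)$. On these roots, any rational affine equation in the indicators $\mathbf 1[i\in I_k]$ is equivalent to an explicit rational multilinear equation.
\end{lemma}
\begin{proof}
Put $\Pi(z)=\prod_{i\in[W]}(z-i)$. At a root, $\prod_kp_k$ is nonzero, has degree at most $W$ and vanishes on $[W]$. So it equals $\theta\Pi$ with $\theta\ne0$, which proves the first claim. Moreover,
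\[
\frac{\prod_kp_k(0)}{\Pi(0)}=\theta,\qquad
\frac{p_k'(i)\prod_{j\ne k}p_j(i)}{\Pi'(i)}=\theta\,\mathbf 1[i\in I_k].
\]
The left-hand sides are multilinear. Multiply the affine equation by $\theta$ and substitute them.
\end{proof}

Call the players $k\equiv0\pmod3$ {\em coders}. They will store information in their sets $I_k$, while the players $k\equiv2\pmod3$ take the leftover elements. For a coder with $b_k>0$, put $\beta_k=\lfloor\log_2(W/(2b_k))\rfloor$. Coders with $b_k=0$ are omitted from sums and products involving $\beta_k$.

\begin{lemma}
\label{lem:alloc}
If $\ln D\ge3000$, one can find in time $P^{O(1)}$ admissible $b_1,\dots,b_m$ such that
\[
N:=\sum_{3\mid k}b_k\le\frac W{40},\qquad \sum_{3\mid k}b_k\beta_k\ge\frac{\ln D}{960}.
\]
\end{lemma}
\begin{proof}
Set $W=\sum_{k\equiv2}(n_k-1)-1$. As the $n_k$ are nonincreasing and at least $2$,
\[
W<\sum_{k\in\Gamma}(n_k-1),\qquad N_0:=\sum_{3\mid k}(n_k-1)\le W+1,\qquad S\le6(W+1).
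\]
Since $3000\le\ln D\le S\ln S$, we have $S>240$, and so $W\ge40$.

Give coder $k$ a supply of $n_k-1$ {\em slots}, each of weight $\ln(eS/n_k)$. The numbers $n_k\ln(eS/n_k)$, $k\ge3$, are nonincreasing in $k$, and their sum is at least $\ln D$ by Lemma~\ref{lem:D}. So the slots have total weight at least $(\ln D)/6$. Keep the $N=\min(N_0,\lfloor W/40\rfloor)$ heaviest, and let $b_k$ be the number kept by coder $k$. As $N\ge N_0/80$, their weight is at least $(\ln D)/480$.

For a kept slot put $y=W/b_k\ge40$. Then $eS/n_k\le17y$, and
\[
\beta_k\ge\log_2y-2\ge\tfrac12\ln(17y)\ge\tfrac12\ln(eS/n_k).
\]
This proves the second inequality. Finally, choose $b_k\le n_k-1$ for $k\equiv2\pmod3$ with sum $W-N$.
\end{proof}

\begin{theorem}
\label{thm:many}
In every format with $m\ge3$ and $n_m\ge2$, there is a zero-sum USG with integer payoffs whose equilibrium set has at least $\lfloor D^{1/5000}\rfloor$ connected components.
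\end{theorem}
\begin{proof}
If $\ln D<3000$, the bound is $1$ and the zero game will do. Otherwise take the $b_k$ of Lemma~\ref{lem:alloc} and $\cE=\cE_0$. Integer games are Zariski dense in $\cL$, so one of them satisfies Lemma~\ref{lem:embed}(ii). By Lemmas~\ref{lem:ne}, \ref{lem:embed} and~\ref{lem:assign}, its equilibrium set maps continuously onto the finite set of assignments.

Let the coders choose their sets in turn. Each has at least $W/2$ elements available, and hence at least $(W/(2b_k))^{b_k}\ge2^{b_k\beta_k}$ choices when $b_k>0$. So there are at least $2^{(\ln D)/960}\ge D^{1/5000}$ assignments.
\end{proof}

Thus any list that meets every component must, in the worst case, have length at least a fixed power of $D$, as in Theorems~\ref{thm:eig} and~\ref{thm:alg}. This needs no complexity assumption.

\subsection{Hardness of deciding existence}

We now show that deciding existence alone is hard as well. The reduction packs several Boolean variables into one choice, a standard device in exponential time lower bounds (see, e.g.,~\cite{PW}). It avoids collisions between choices as in cuckoo hashing~\cite{PR}. Say that a 3-CNF formula has {\em size} $h$ if it has at most $h$ variables and at most $h$ clauses.

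\begin{theorem}
\label{thm:hard}
There is a randomized algorithm that takes a format with $m\ge3$ and $n_m\ge2$, and a 3-CNF formula of size $h$ with $1\le h\le(\ln D)/3000$. In time $P^{O(1)}$ it returns a zero-sum USG of that format with integer payoffs. With probability at least $3/4$, the game has an NE if and only if the formula is satisfiable.
\end{theorem}
\begin{proof}
Replace each clause $l_1\vee l_2\vee l_3$ by the equation $l_1+l_2+l_3=1+w+w'$, with two new bits $w,w'$. We obtain affine equations in at most $3h$ bits. Take the $b_k$ of Lemma~\ref{lem:alloc}, and let each of the $b_k$ slots of coder $k$ hold a string of $\beta_k$ bits. This provides at least $3h$ positions, so each of our bits can be given its own.

Independently for each coder $k$, choose a uniformly random injection
\[
\iota_k\colon[b_k]\times\{0,1\}^{\beta_k}\times\{1,2\}\to[W].
\]
This is possible because $2b_k2^{\beta_k}\le W$. Each pair of a slot and a string thus has two elements that represent it. Require, for each slot of each coder $k$, that exactly one of the elements representing that slot lie in $I_k$. This is an affine equation in the indicators, and it selects a string for the slot. Each bit of the selected string is a sum of indicators, so the clause equations are affine in the indicators too.

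Add all these equations to $\cE_0$ by Lemma~\ref{lem:assign}, and call the resulting space $\cE$. Put $n=\sum_kn_k\le P$. Return a combination of the integer basis of $\cL$ with independent uniform coefficients from $[B]$, where $B$ is the least power of two with $B\ge4(n+1)^n$. All of this takes time $P^{O(1)}$.

Suppose the formula is satisfiable, and fix strings that satisfy the clause equations. Each of the $N$ slots has two elements representing its string. By Hall's theorem, we can pick distinct elements for all slots unless, for some $j\ge1$, the elements of some $j$ slots all lie in a set of size $j$. For given slots and a given set, this has probability at most $(j/W)^{2j}$. So the probability of failure is at most
\[
\sum_{j=1}^N\binom Nj\binom Wj\Big(\frac jW\Big)^{2j}
\le\sum_{j\ge1}\Big(\frac{e^2N}{W}\Big)^j
\le\sum_{j\ge1}\Big(\frac{e^2}{40}\Big)^j<0.23.
\]
The margin below $1/4$ covers the error of sampling the injections with polynomially many fair coins. Give the picked elements to their coders and the rest to the players $k\equiv2\pmod3$. This assignment is a real root of $\cE$, so the game has an NE by Lemma~\ref{lem:embed}(i).

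Suppose the formula is unsatisfiable. By Lemma~\ref{lem:assign}, $\cE$ has no root, even over $\C$. By Lemma~\ref{lem:embed}(ii), the $n$ gradient coordinates $F_1,\dots,F_n$ of some game in $\cL$ have no common zero on $\prod_k\PP^{n_k-1}$. For this game, Lemma~\ref{lem:mac} shows that the map $(C_i)\mapsto\sum_iC_iF_i$ is onto the forms of multidegree $(n,\dots,n)$. So some maximal minor of this map is a nonzero polynomial on $\cL$, of degree at most $(n+1)^n$.

That minor vanishes at every real game of $\cL$ with an NE, since by Lemma~\ref{lem:ne} the whole image then vanishes at the equilibrium. A nonzero polynomial of degree $\delta$ vanishes at a uniform point of a grid of side $B$ with probability at most $\delta/B$ (the Schwartz--Zippel lemma). Hence the returned game has an NE with probability at most $1/4$.
\end{proof}

We use two forms of the exponential time hypothesis (ETH)~\cite{IPZ}. The {\em randomized ETH} says that, for some $\eta>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas of size $h$ in time $O(2^{\eta h})$. By the {\em nonuniform ETH} we mean that, for some $\eta>0$ and {\em all} sufficiently large $h$, this problem needs Boolean circuits of size $2^{\eta h}$. The second form lets us treat arbitrary classes of formats, however sparse.

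\begin{corollary}
\label{cor}
Let $\mathcal F$ be any class of formats with $m\ge3$ and $n_m\ge2$.
\begin{enumerate}
\item[(i)] Assume the nonuniform ETH. Existence of an NE in rational USGs with formats in $\mathcal F$ is decidable in polynomial time if and only if $\ln D/\ln P$ is bounded on $\mathcal F$. If the ratio is unbounded, no algorithm runs in time $L^{O(1)}D^c$, even on zero-sum games, where $c>0$ does not depend on $\mathcal F$.
\item[(ii)] For the class of formats $(n,n,n)$, and for the class of formats $(2,\dots,2)$, the randomized ETH suffices to exclude time $L^{O(1)}D^c$ for some $c>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
If the ratio is bounded, Theorem~\ref{thm:alg} gives polynomial time, since $P\le L$. Otherwise take a sequence of formats in $\mathcal F$ with $\ln P=o(\ln D)$, and put $h=\lfloor(\ln D)/3000\rfloor$. Combined with Theorem~\ref{thm:hard}, an algorithm with time $L^{O(1)}D^c$ decides formulas of size $h$ with bounded error in time $2^{O(ch)+o(h)}$, given the format. Repeat it polynomially many times in $h$ and take the majority. Some choice of the random bits is then correct for all formulas of size $h$. Fixing these bits and the format gives circuits of size $2^{O(ch)+o(h)}$ for infinitely many $h$. For small $c$, this contradicts the nonuniform ETH.

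In (ii), $D$ equals $\binom{2n}{n}$ or $(2m-2)!/2^{m-1}$. For every $h$, the first format of the class with $\ln D\ge3000h$ is easy to compute. It has $\ln D=O(h)$ and $\ln P=o(h)$. So the reduction gives a uniform randomized algorithm with time $2^{O(ch)+o(h)}$ for all $h$.
\end{proof}

\begin{example}
Up to factors polynomial in $L$, Theorem~\ref{thm:alg} solves three-player games with $n$ actions each in time $2^{O(n)}$, and $m$-player games with two actions each in time $2^{O(m\log m)}$. Under the randomized ETH, both exponents have the right order. For formats $(n,n,k)$ with $2\le k\le n$, we have $D=\binom{n+k}{k}$. Under the nonuniform ETH, a class of these formats has a polynomial-time test for existence exactly when $k$ is bounded on it.
\end{example}

\end{document}
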